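# On Optimal Coresets for Learning from Crowds with One Part Frozen

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end learning from crowds fits a classifier and one confusion layer per annotator by Coupled Cross-Entropy Minimization (CCEM). This loss has no small coreset in general, and the known remedy adds regularizers. We ask how many annotations are needed when the loss is unchanged but one of its two parts is frozen, as in a step of alternating minimization. Suppose the classifier is frozen and each annotator gives $m$ labels, or the layers are frozen and each instance has $m$ labels. For any fixed number $K$ of classes and large $m$, the optimal size is $\Theta(\varepsilon^{-1}\log m)$ per annotator or instance. If the frozen log-probabilities are polynomially bounded in $m$, it is $\Theta(\varepsilon^{-(1-1/K)}\log m)$. We determine the transition between these rates and show that the constant grows as $K^{\Theta(K)}$. The construction is deterministic and covers every classifier architecture. The lower bound also holds under volume regularization.

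## Introduction

A crowdsourced dataset can contain many more annotations than instances or annotators. A coreset replaces the annotations by a small weighted subset that has nearly the same loss at every parameter value.

Yang, Li, and Pedrycz (2026) introduced coresets for CCEM. They give two cases in which no annotation can be dropped: (a) one annotator labels many instances, and (b) many annotators label one instance. They then add norm and volume regularizers. For binary linear classifiers on bounded features in $\mathbb R^d$, under an eigenvalue assumption on the layers, they state a size of $O(\varepsilon^{-2}d\log M\log\log M)$ for $M$ annotations.

Each obstruction uses only one part of the model. In Case (a) the classifier isolates an annotation, and in Case (b) the confusion layers do. That part is often held fixed. One fits layers on top of a trained network, trains a network through estimated layers, or alternates between the two. Their own sampler computes its probabilities from given layers. We therefore ask:

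*How many annotations preserve the unregularized CCEM loss when one part of the model is frozen and the other is arbitrary?*

Our contributions are as follows.

- We construct coresets of the sizes in Table 1, with no regularizer, feature bound, or eigenvalue assumption. The dependence on $1/\varepsilon$ is at most linear for every $K$.
- We prove lower bounds that match for every fixed $K$, with no logarithmic gap. They hold under volume regularization and for layers close to permutation matrices.
- With the norm regularizer, we remove the dependence on $M$. For the binary cost of Yang, Li, and Pedrycz, $O(\varepsilon^{-1/2})$ annotations per annotator suffice in Case (a), and $O(\varepsilon^{-1})$ per instance suffice in Case (b).

| Range | Optimal size, up to a factor $K^{\Theta(K)}$ |
|---|---|
| $\log\Delta\le\log m$ | $\varepsilon^{-(1-1/K)}\log\Delta$ |
| $\log m\le\log\Delta\le\varepsilon^{-1}\log m$ | $(\varepsilon^{-1}\log m)^{1-1/K}(\log\Delta)^{1/K}$ |
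| $\log\Delta\ge\varepsilon^{-1}\log m$ | $\varepsilon^{-1}\log m$ |

Table 1: Size per annotator in Case (a), or per instance in Case (b), when all nonzero frozen probabilities are at least $e^{-\Delta}$. Optimality holds under the conditions of Theorem 1.

## Related Works

**End-to-end Learning from Crowds.** Confusion matrices for annotators go back to Dawid and Skene (1979). Rodrigues and Pereira (2018) train them as network layers. Ibrahim, Nguyen, and Fu (2023) analyze the identifiability of CCEM and its volume regularization.

**Coresets.** Logistic regression has no small coresets in general (Munteanu et al. 2018), but regularization restores them (Tolochinsky, Jubran, and Feldman 2022). Alishahi et al. (2026) give nearly optimal sampling bounds for regularized classification, all of order $\varepsilon^{-2}$. Karnin and Liberty (2019) obtain size $O(\sqrt d/\varepsilon)$ for additive error and bounded queries. The closest setting is that of Frick, Krivošija, and Munteanu (2024), who build coresets for the alternating steps of item response models. Their loss is different, and their sizes involve a data-dependent parameter and at least a factor $\varepsilon^{-2}$.

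The closest rates come from clustering. Afshani and Schwiegelshohn (2024) prove $\tilde\Theta(\varepsilon^{-d/(d+1)})$ for the geometric median, and our Lemma 3 has this exponent with $d=K-1$. Huang et al. (2023) use geometrically growing intervals to prove an $\Omega(1/\varepsilon)$ bound for 2-median on the line. Our lower bound arranges its scales similarly. We also use the orthogonal function method of Roth (1954), the adaptive partitions of Birman and Solomyak (1967), and the Gumbel-max identity (see Hazan and Jaakkola 2012).

## Preliminaries

### End-to-end Learning from Crowds

**Notation.** There are $K\ge2$ classes and a set $P$ of $M$ annotations. The annotation $(r,i,y)$ says that annotator $r$ gave label $y$ to instance $x_i$. A classifier $f$ is any map from instances to probability vectors. A confusion layer $A_r$ is a column-stochastic $K\times K$ matrix. Let $a$ be row $y$ of $A_r$ and let $p=f(x_i)$. The cost of the annotation is

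$$c=\ell+\gamma\,\mathrm{vol}(A_r),\qquad \ell=-\log\langle a,p\rangle,\qquad \mathrm{vol}(A)=-\log\det A^\top A\ge0. \tag{1}$$

Plain CCEM has $\gamma=0$. When $\gamma>0$, frozen layers are assumed nonsingular. Logarithms are natural, and constants in $O(\cdot)$ are absolute unless subscripted.

**Definition 1 (Query spaces).**

- *Case (a), frozen classifier.* The input includes $f$, and the queries are all tuples $(A_r)$. A *block* is the set of annotations of one annotator. The *frozen vector* of an annotation is $p$.
- *Case (b), frozen layers.* The input includes $(A_r)$, and the queries are all classifiers $f$. A *block* is the set of annotations of one instance. The *frozen vector* is $a$.

The input has *range* $\Delta\in[2,\infty]$ if every nonzero entry of a frozen vector is at least $e^{-\Delta}$. Every input has range $\infty$.

**Definition 2 ($\varepsilon$-coreset).** A subset $Q\subseteq P$ with positive weights $u$ is an $\varepsilon$-coreset if, for every query,
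$$(1-\varepsilon)\sum_Pc\le\sum_Quc\le(1+\varepsilon)\sum_Pc.$$

**Remark 1.** For arbitrary classifiers, some freezing is necessary. Suppose each pair $(r,i)$ occurs at most once, and fix an annotation $(r,i,y)$. Take $A_r=I$, all other layers equal to $\frac12(I+\frac1K\mathbf 1\mathbf 1^\top)$, and $f$ uniform away from $x_i$. As $[f(x_i)]_y\to0$, only this annotation has unbounded cost, so it cannot be dropped.

Throughout, $\alpha=1-1/K$ and

$$\Psi(m,\varepsilon)=\min\left\{\frac{\log\Delta}{\varepsilon^{\alpha}},\ \Big(\frac{\log 2m}{\varepsilon}\Big)^{\alpha}(\log\Delta)^{1/K},\ \frac{\log 2m}{\varepsilon}\right\}. \tag{2}$$

### Coreset Construction with Brackets

A *form* is a function $F_\tau(\theta)=\min_j(\theta_j+\tau_j)$. Forms are nondecreasing and 1-Lipschitz in the maximum norm. We allow some, but not all, $\tau_j$ to be $+\infty$. On a finite set, such entries can be replaced by large finite numbers. We write $\theta\wedge s$ for the vector with entries $\min(\theta_j,s)$. Then

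$$F_\tau(\theta\wedge s)=\min\{F_\tau(\theta),s\}\qquad\text{if }\min_j\tau_j=0. \tag{3}$$

**Definition 3 (Bracket).** Let $\mathcal V$ be a linear space of functions on a finite set $X$. It *brackets $g$ with gap $\delta$* if there are $g_\pm\in\mathcal V$ with $g_-\le g\le g_+$ and $\sum_X(g_+-g_-)\le\delta$.

Gaps add under sums and differences of functions. Functions on a subset of $X$ are extended by zero. Point sets may contain repetitions.

**Lemma 1.** *There are weights $u\ge0$, with at most $\dim\mathcal V$ nonzero entries, such that $\sum_Xuv=\sum_Xv$ for all $v\in\mathcal V$. If $\mathcal V$ brackets $g$ with gap $\delta$, then $|\sum_X(u-1)g|\le\delta$.*

*Proof.* Evaluate a basis of $\mathcal V$ at each point, and apply Carathéodory's theorem for cones to the sum of these vectors. For the second claim, both $\sum ug$ and $\sum g$ lie in $[\sum g_-,\sum g_+]$. □

## Lower Bound

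**Theorem 1.** *There is an absolute constant $c_0>0$, and for each $K\ge2$ a number $\varepsilon_K>0$, with the following property. Let $\varepsilon\le\varepsilon_K$ and $\gamma\in[0,1]$. Let $B\ge1$ and $m\ge\varepsilon^{-4}$ be integers, $M=Bm$, and $\Delta\ge(\varepsilon^{-1}\log M)^2$. In each of Cases (a) and (b), there is an input of range $\Delta$, with $B$ blocks of $m$ annotations, for which every $\varepsilon$-coreset satisfies*
$$|Q|\ge(c_0K)^{K/2}\,B\,\Psi(m,\varepsilon).$$
*This holds even if every layer must be entrywise within $1/(4K)$ of a permutation matrix.*

We show that a coreset must count the points in orthants of many grids at different scales. In this section, $d=K-1$ and $\Gamma=4^{-d}(d^{\,d-2}/2)^{1/2}$. The next lemma is a discrete version of Roth's argument.

**Lemma 2.** *There is an integer $\rho_0\in[d,d^2]$ with the following property. Let $n\ge K$ and $\rho=dn-\rho_0$. Let $\mu$ be the uniform distribution on $Z=\{0,\dots,2^n-1\}^d$. If a measure $\nu$ on $Z$ has at most $2^{\rho-1}$ atoms, then*
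$$\max_{t\in Z}|\mu(z\ge t)-\nu(z\ge t)|\ge\Gamma2^{-\rho}.$$

*Proof.* At least $d^{\,d-2}$ vectors $l\in\{1,\dots,d\}^d$ have the same sum, which we call $\rho_0$. For each of them, tile $Z$ by $2^\rho$ dyadic boxes with sides $2^{l_j}$. At least $2^{\rho-1}$ boxes of each tiling contain no atom.

The Haar function of a box is the product over its sides of the function that is $+1$ on the lower half, $-1$ on the upper half, and $0$ outside. In $L^2(\mu)$ these functions are orthogonal, with squared norm $2^{-\rho}$.

If $z$ is outside a box, then $t\mapsto1[z\ge t]$ is constant along some coordinate of the box. So $\nu(z\ge t)$ is orthogonal to the Haar function of every empty box. On the other hand, $\mu(z\ge t)=\prod_j(1-t_j2^{-n})$ has inner product $\prod_j4^{l_j-1-n}=4^{-\rho-d}$ with each Haar function. By Bessel's inequality, the squared norm of the difference is at least
$$d^{\,d-2}\cdot2^{\rho-1}\cdot2^\rho\,16^{-\rho-d}=\Gamma^24^{-\rho}.\qquad\square$$

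*Proof of Theorem 1.* We may take $\Delta$ finite, since $\Psi$ is constant for large $\Delta$. We assume throughout that $\varepsilon$ is small in terms of $K$.

**Parameters.** Put $\beta_0=50\cdot2^{K^2}\varepsilon/\Gamma\le1/8$, and
$$G=\Big\lfloor\tfrac14\min\Big\{\log\Delta,\frac{\log m}{\beta_0}\Big\}\Big\rfloor,\qquad\beta=\min\Big\{\frac12,\frac{\log m}{4G}\Big\},\qquad Y=\frac{\Gamma\beta}{50\varepsilon}.$$
Then $G\ge1$ and $\beta\ge\beta_0$, so $Y\ge2^{K^2}$. Let $n$ be the largest integer with $2^{Kn-\rho_0}\le Y$, and let $\rho=dn-\rho_0$. We have $n\ge K$ and

$$2^{\rho+n}\le Y,\qquad 2^\rho\ge Y^\alpha2^{-d-\rho_0/K}\ge4^{-d}Y^\alpha. \tag{4}$$

Let $s_g=4^{g-1}\sqrt\Delta$ for $0\le g\le G$. Let $T_0=m$ and $T_g=(1-\beta)^{g-1}m$ for $1\le g\le G$. Then $2s_G\le\Delta/2$, and $s_gT_g$ at least doubles with each increase of $g$. Also $T_g\ge e^{-2\beta G}m\ge\sqrt m\ge\varepsilon^{-2}$. Since $|Z|\le2^{K^2}Y=O_K(\beta/\varepsilon)$, we get $|Z|\le\beta T_g$.

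**Input.** All blocks are identical, and all labels equal $K$. Each annotation carries a vector $\theta$ with $\theta_K=0$. For $1\le g\le G$, group $g$ has $\lfloor\beta T_g/|Z|\rfloor$ annotations for each $z\in Z$, with
$$\theta_j=s_g(1+2^{-n}z_j),\qquad j<K.$$
Its size $m_g$ lies in $[\beta T_g/2,\beta T_g]$, so groups $g,\dots,G$ contain at most $T_g$ annotations together. Group $0$ fills the block up to size $m$, with $\theta_j=s_0$ for $j<K$. Put $\zeta=e^{-s_0}$. The assumption on $\Delta$ gives $\zeta\le1/(8KM)$.

Suppose a vector $a$ has one entry $a_{j^*}=1$ and all others at most $1/(4K)$. Let $A[a]$ be a layer whose row $K$ is $a$, with the remaining masses $1-a_j$, $j\ne j^*$, placed in distinct rows. It is within $1/(4K)$ of a permutation matrix, and
$$\mathrm{vol}(A[a])=-2\sum_{j\ne j^*}\log(1-a_j)\le4\sum_{j\ne j^*}a_j\le1.$$

In Case (a), an annotation with vector $\theta$ is made on an instance with $p\propto e^{-\theta}$. In Case (b), it is made by an annotator with layer $A[e^{-\theta}]$. Both inputs have range $\Delta$.

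**Queries.** Fix a block, and let $\tau\in\mathbb R^K$ have minimum $0$.

- In Case (a), let $j^*$ be the first index with $\tau_{j^*}=0$. Give the block's annotator the layer $A[a]$, where $a_{j^*}=1$ and $a_j=e^{-\tau_j}/(4K)$ otherwise. Give all other annotators the layer $I$.
- In Case (b), take $p\propto e^{-\tau}$ at the block's instance. Put all mass on class $K$ at the other instances.

On the block, $|c-F_\tau(\theta)|\le b$, where $b=1+\log(4K^2)$. Elsewhere the cost does not depend on $\tau$ and is at most $4K\zeta\le1/M$.

Let $(Q,u)$ be an $\varepsilon$-coreset, with $u=0$ outside $Q$. For $\tau=0$, all costs on the block lie in $[1/2,b]$. Hence the total weight on the block is at most $4(bm+1)\le8bm$.

Fix $g\ge1$ and suppose $\max_j\tau_j\le2s_g$. Then $F_\tau(\theta)\le\min\{2s_g,\max_j\theta_j\}$, so the sum of $F_\tau$ over the block is at most $\sum_{g'\le g}2s_{g'}T_{g'}\le4s_gT_g$. Moreover,
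$$\varepsilon s_gT_g\ge\varepsilon s_1m\ge m\log M\ge9b^2m.$$
In particular, the full cost is at most $5s_gT_g$. Write $\mathrm{Err}(\phi)=\sum(u-1)\phi$, summed over the block. Let $e_0$ be the signed error of the coreset on the other blocks, which does not depend on $\tau$. We obtain

$$|\mathrm{Err}(F_\tau)+e_0|\le5\varepsilon s_gT_g+b(8b+1)m\le6\varepsilon s_gT_g. \tag{5}$$

**Orthants.** Let $h=s_g2^{-n}$. For $t\in\{0,\dots,2^n\}^d$, define
$$\psi_t=\min_{j<K}(\theta_j-s_g-ht_j),\qquad\phi_t=\min\{0,\psi_t\}-\min\{-h,\psi_t\}.$$
Since $\theta_K=0$, adding $\max_j(s_g+ht_j)$ to both minima turns them into forms to which (5) applies. Thus $|\mathrm{Err}(\phi_t)|\le12\varepsilon s_gT_g$.

The function $\phi_t$ equals $0$ on lower groups, $h\cdot1[z\ge t]$ on group $g$, and $h$ on higher groups. Subtracting $\phi_{(2^n,\dots,2^n)}$ cancels the higher groups. Let $\nu$ be the measure on $Z$ given by the weights $u/m_g$ on group $g$. Then
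$$|\mu(z\ge t)-\nu(z\ge t)|\le\frac{24\varepsilon s_gT_g}{hm_g}\le\frac{48\varepsilon2^n}{\beta}<\Gamma2^{-\rho},$$
where the last step uses (4). By Lemma 2, the coreset has more than $2^{\rho-1}$ annotations in group $g$. This holds for every $g\ge1$ and every block, so
$$|Q|\ge\tfrac12\,4^{-d}(\Gamma/50)^\alpha\,B\,G\,(\beta/\varepsilon)^\alpha.$$

If $\beta=1/2$, then $G\le\frac12\log m$. This forces $G=\lfloor\frac14\log\Delta\rfloor$, so $G(\beta/\varepsilon)^\alpha$ is at least a constant times the first term of (2). Otherwise,
$$G(\beta/\varepsilon)^\alpha=G^{1/K}\Big(\frac{\log m}{4\varepsilon}\Big)^\alpha.$$
Since $(\varepsilon/\beta_0)^{1/K}\ge2^{-O(K)}$, this is at least $2^{-O(K)}$ times the smaller of the other two terms. Finally, $\Gamma^\alpha\ge2^{-O(K)}K^{K/2}$. □

## Coresets without Regularization

### Main Results

**Theorem 2 (Coreset).** *Let $\varepsilon\in(0,1/2]$ and $\gamma\ge0$. In Cases (a) and (b), every input of range $\Delta$ with $M$ annotations in $B$ nonempty blocks has an $\varepsilon$-coreset of size at most*
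$$K^{O(K)}\,B\,\Psi(M/B,\varepsilon).$$
*Algorithm 1 constructs it deterministically.*

**Theorem 3 (Norm regularization).** *Add to each cost a term $\Omega(f)\ge\max_{i,j,j'}\log\big([f(x_i)]_j/[f(x_i)]_{j'}\big)$. Then every input has an $\varepsilon$-coreset of size $K^{O(K)}B\varepsilon^{-\alpha}$ in Case (a), and $K^{O(K)}B\varepsilon^{-1}$ in Case (b).*

For binary logistic classifiers with $\|x_i\|_2\le1$, one can take $\Omega=\|w\|_2$. With $\gamma=1$, this is the cost of Yang, Li, and Pedrycz (2026).

**Algorithm 1: Coreset with one part frozen.**

1. Split each block by the support of the frozen vector. In Case (a), split further by the label and by the first index maximizing $p_j$. In Case (b), split further by the set $\{j:a_j\ge1/2\}$.
2. In each part, map the frozen vector $\xi$ to $\theta$, where $\theta_j=-\log\xi_j$ on the support and $\theta_j=0$ elsewhere.
3. Let $\mathcal V$ be the space of Lemma 5 below, with $\eta=\varepsilon/(360K^2)$. Add all polynomials in $\xi$ of degree at most $D=\lceil2K\log(2/\varepsilon)\rceil$. In Case (b) with $\gamma>0$, add the function $\mathrm{vol}(A_r)$.
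4. Apply Lemma 1 in each part and return the union.

### Proofs of Main Results

We bracket forms first at one scale, then at many scales, and then with relative error. Finally, we write the CCEM loss as an average of forms.

**Lemma 3 (One scale).** *Let $X$ lie in a cube of side $h$ in $\mathbb R^k$, and let $\delta>0$. There is a space that brackets every form with gap $\delta$ and has dimension at most*
$$C_k\big(1+(h|X|/\delta)^{1-1/k}\big),\qquad C_k\le(2k)^{O(k)}.$$

*Proof.* We use induction on $k$. For $k=1$, the affine functions suffice. Let $k=d+1\ge2$, and put the functions $1$ and $\theta_k$ in the space. With $z_j=\theta_j-\theta_k$, we have $F_\tau(\theta)=\theta_k+F_\tau(z,0)$. The points $z$ lie in a $d$-dimensional cube of side $2h$.

Bisect this cube recursively, cycling through the coordinates and assigning each boundary point to one side. A box $H$ at depth $l$ has sides at most $h_l=2h\,2^{-\lfloor l/d\rfloor}$. Define its load by $w(H)=h_l|X\cap H|/\delta$, and call $H$ *heavy* if $w(H)\ge1$. Let $W=2h|X|/\delta$ be the load of the root.

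At depth $l$, at most $\min\{2^l,\,2^{1-l/d}W/t\}$ boxes have load at least $t$. Use the first bound when $2^l\le(W/t)^{d/k}$ and the second otherwise. Summing the two geometric series gives

$$\#\{H:w(H)\ge t\}\le6k\,(W/t)^{d/k}. \tag{6}$$

Let $\kappa=1/k^2$. For each child of each heavy box $H$, add the indicator of the child. For each $j\le k$, also add the inductive space for the points $(z,0)$ in that child with coordinate $j$ deleted, using gap $\delta\,w(H)^{-\kappa}$. Each such space has dimension at most $2C_{k-1}w(H)^{\alpha'}$, where
$$\alpha'=(1+\kappa)\Big(1-\frac1d\Big)=\frac dk-\frac{2}{k^2d}.$$
By (6), the sum of $w(H)^{\alpha'}$ over heavy boxes is at most
$$\sum_{i\ge0}2^{(i+1)\alpha'}\,6k\,(W/2^i)^{d/k}=O(k^4)W^{d/k}.$$
So the total dimension is at most $2+O(k^5)C_{k-1}W^{d/k}$.

Now fix $\tau$ and walk down from the root. Suppose the current box $H$ is heavy and is cut at $z_j=t$.

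- If $t+\tau_j\ge\tau_k$, index $j$ can be dropped from the minimum on the upper child. Move to the lower child.
- Otherwise, index $k$ can be dropped on the lower child. Move to the upper child.

On the child left behind, $F_\tau(z,0)$ is a form in $k-1$ coordinates, so it is bracketed with gap $\delta\,w(H)^{-\kappa}$. The walk ends in a box of load below $1$, where constants give gap $\delta$. Along the walk, loads do not increase, and they at least halve every $d$ steps. The total gap is therefore at most
$$\delta\Big(1+d\sum_{i\ge0}2^{-\kappa i}\Big)=O(k^3)\delta.$$
Rescaling $\delta$ gives $C_k\le O(k^8)C_{k-1}$. □

**Lemma 4 (Many scales).** *Let $X\subset[0,\infty)^K$ and $\eta\in(0,1]$, and let $\Sigma$ consist of $L$ consecutive powers of two. There is a space of dimension at most*
$$K^{O(K)}\eta^{-\alpha}\min\{L,1/\eta\}^{1/K}$$
*that brackets $F_\tau(\theta\wedge s)$ with gap $5\eta s|X|$, for every $\tau$ and every $s\in\Sigma$.*

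*Proof.* Define
$$\omega_s(\theta)=\max\{\theta_j/s:\theta_j<s\},\qquad\lambda_s=\frac1{|X|}\sum_X\omega_s^{1/4},$$
where the empty maximum is $0$. Each coordinate contributes a geometric series in $s$, so $\sum_s\lambda_s\le7K$. Call $s$ *active* if $\lambda_s>\eta$.

*Active scales.* Fix an active $s$. Give each point the pattern $J=\{j:\theta_j\ge s\}$. If $\omega_s>0$, also give it the level $l\ge0$ with $2^{-l-1}<\omega_s\le2^{-l}$. At most $2^{(l+1)/4}\lambda_s|X|$ points have level $l$. For fixed $(J,l)$, the points $\theta\wedge s$ lie in a cube of side $s2^{-l}$.

For each $(J,l)$ with $2^{l/4}\le\lambda_s/\eta$, apply Lemma 3 with gap $2^{-K-l/2}\eta s|X|$. The dimension is at most $2C_K(2^{K+1}2^{-l/4}\lambda_s/\eta)^\alpha$. Summed over $(J,l)$, the dimensions are at most $K^{O(K)}(\lambda_s/\eta)^\alpha$ and the gaps are at most $4\eta s|X|$.

The remaining points have $\omega_s<(\eta/\lambda_s)^4$, hence $\omega_s\le(\eta/\lambda_s)\,\omega_s^{1/4}$. On them we use
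$$F_\tau(s\mathbf 1_J)\le F_\tau(\theta\wedge s)\le F_\tau(s\mathbf 1_J)+s\,\omega_s(\theta).$$
This needs $2^K+1$ functions and has gap at most $\eta s|X|$.

There are at most $\min\{L,7K/\eta\}$ active scales. Hölder's inequality now gives the required dimension, because
$$\sum_{s\text{ active}}(\lambda_s/\eta)^\alpha\le(7K/\eta)^\alpha\min\{L,7K/\eta\}^{1/K}.$$

*Other scales.* Cut each maximal run of inactive scales into intervals, closing an interval as soon as its sum of $\lambda_s$ exceeds $\eta$. There are at most $\min\{L,15K/\eta\}$ intervals, and each has sum at most $2\eta$.

Let $I$ be an interval with endpoints $s_-\le s_+$. Put $J=\{j:\theta_j\ge s_+\}$ and $\omega_I=2\sum_{s\in I}\omega_s$. For $j\notin J$ we have $\min\{1,\theta_j/s_-\}\le\omega_I$. Indeed, either $\theta_j<s_-$, or some $s\in I$ satisfies $s/2\le\theta_j<s$. Hence, for every $s\in I$,
$$F_\tau(s\mathbf 1_J)\le F_\tau(\theta\wedge s)\le F_\tau(s\mathbf 1_J)+s\,\omega_I(\theta).$$
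The gap is at most $4\eta s|X|$, and the same $2^K+1$ functions serve the whole interval. This fits the dimension bound, since $\min\{L,1/\eta\}\le\eta^{-\alpha}\min\{L,1/\eta\}^{1/K}$. □

**Lemma 5 (Relative error).** *Let $X\subset\mathbb R^K$ have $m$ points with coordinates in $[0,\Delta]$, and let $\eta\in(0,1]$. There is a space of dimension at most $K^{O(K)}\Psi(m,\eta)$ that brackets every form $F_\tau$ with $\min_j\tau_j=0$ with gap $120\eta\sum_X(1+F_\tau)$.*

*Proof.* We may take $\Delta$ finite, because $X$ is finite and $\Psi$ is nondecreasing in $\Delta$. Let $s$ run over the $L=\lceil\log_2\Delta\rceil$ powers of two in $[1,\Delta)$. Since $F_\tau\le\Delta$, (3) gives
$$F_\tau(\theta)=F_\tau(\theta\wedge1)+\sum_sD_s(\theta),\qquad D_s(\theta)=F_\tau(\theta\wedge2s)-F_\tau(\theta\wedge s).$$
Lemma 3 brackets the first term with gap $\eta m$, using dimension $K^{O(K)}\eta^{-\alpha}$.

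For each nonempty $S\subseteq\{1,\dots,K\}$, define
$$U(S,s)=\{\theta\in X:\theta_j\ge s/2\text{ for all }j\in S\}.$$
These sets shrink as $s$ grows. Group the scales at which they are nonempty into *epochs*, according to the value of $\lfloor\log_2|U(S,s)|\rfloor$. There are $E\le\min\{L,\log_22m\}$ epochs, whose lengths $L_e$ sum to at most $L$.

For each epoch, apply Lemma 4 to its largest set, using its scales and the next power of two. By Hölder's inequality, the dimension spent on $S$ is at most
$$K^{O(K)}\eta^{-\alpha}\sum_e\min\{2L_e,1/\eta\}^{1/K}\le K^{O(K)}\min\{\eta^{-\alpha}E^\alpha L^{1/K},\,E/\eta\}.$$
Summing over $S$ gives $K^{O(K)}\Psi(m,\eta)$.

Now fix $\tau$ and $s$, and take $S=\{j:\tau_j<s/2\}$, which is nonempty. Outside $U(S,s)$ we have $F_\tau<s$, so $D_s=0$ there by (3). Inside $U(S,s)$ we have $F_\tau\ge s/2$. If $U(S,s)$ is nonempty, the largest set of its epoch contains it and is at most twice as large. Thus $D_s$ is bracketed with gap
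$$5\eta(2s+s)\cdot2|U(S,s)|\le30\eta s\,\#\{F_\tau\ge s/2\}.$$
At each point, the powers of two $s\le2F_\tau$ sum to at most $4F_\tau$. Summing over $s$ finishes the proof. □

*Proof of Theorem 2.* Costs are nonnegative, so it suffices to check each part $X$ of Algorithm 1. The space $\mathcal V$ contains the constants, so the total weight is exact. The volume term is also exact: it is constant on $X$ in Case (a), and it belongs to $\mathcal V$ in Case (b).

On $X$ we have $\ell=-\log q$ with $q=\langle\xi,v\rangle$, where the query vector $v\in[0,1]^K$ is common to the part. For each query, at least one of the following holds:

1. $q\ge1/(2K)$ on all of $X$;
2. $1-q\ge1/(2K)$ on all of $X$.

To see this, use $1-q=\sum_j(1-a_j)p_j$. In Case (a), the common maximizing index $j$ has $p_j\ge1/K$, and we distinguish whether $a_j\ge1/2$. In Case (b), we distinguish whether $p$ gives mass at least $1/2$ to the common set $\{j:a_j\ge1/2\}$.

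*First alternative.* The polynomial $\ell_D=\sum_{i=1}^D(1-q)^i/i$ lies in $\mathcal V$, and
$$0\le\ell-\ell_D\le(1-q)^D\ell\le\varepsilon\ell/2.$$
Hence $\ell_D\le\ell\le(1+\varepsilon)\ell_D$, and Lemma 1 bounds the error by $\varepsilon\sum_X\ell$.

*Second alternative.* Here $\ell\ge1/(2K)$ on $X$. Let $J_0$ be the common support of the frozen vectors, and let $\sigma=\sum_{j\in J_0}v_j\le K$. If $\sigma=0$, both total costs are infinite. Otherwise put $\bar v_j=v_j/\sigma$ on $J_0$ and $\bar v_j=0$ elsewhere. For independent standard exponential variables $E_1,\dots,E_K$, set
$$\tau_j=\log\frac{E_j}{\bar v_j}-\min_i\log\frac{E_i}{\bar v_i}.$$
Then $\min_j\tau_j=0$. The variables $\min_{j\in J_0}E_j/(\xi_j\bar v_j)$ and $\min_jE_j/\bar v_j$ are exponential with rates $q/\sigma$ and $1$. Taking expected logarithms gives the Gumbel-max identity

$$\mathbb E\,F_\tau(\theta)=\ell+\log\sigma. \tag{7}$$

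The constant $\log\sigma$ contributes no error. By Lemmas 1 and 5,
$$\Big|\sum_X(u-1)\ell\Big|\le\mathbb E\Big|\sum_X(u-1)F_\tau\Big|\le120\eta\sum_X(1+\log K+\ell)\le360K^2\eta\sum_X\ell=\varepsilon\sum_X\ell.$$

*Size.* The polynomials have dimension at most $(D+1)^K\le K^{O(K)}\varepsilon^{-1/2}$, since $\log t\le2Kt^{1/(2K)}$. Also $\varepsilon^{-1/2}\le\varepsilon^{-\alpha}=O(\Psi)$. Each part therefore keeps at most $K^{O(K)}\Psi(|X|,\varepsilon)$ annotations, and each block has $2^{O(K)}$ parts. The function $\Psi$ is nondecreasing and concave in $m\ge1$, so summing over the blocks gives the stated bound. □

*Proof of Theorem 3.* Keep the parts, the polynomials, the volume function and $\eta$ from Algorithm 1, and replace only the space from Lemma 5. The term $\Omega$ is constant on each part, so it is preserved, and we may assume it is finite. The first alternative is unchanged. In the second alternative, $c\ge\Omega+1/(2K)$, and we again use (7).

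In Case (a), all $\theta$ lie in $[0,\Omega+\log K]^K$. Lemma 3 gives dimension $K^{O(K)}\eta^{-\alpha}$ and gap $\eta|X|(\Omega+\log K)\le\varepsilon\sum_Xc$.

In Case (b), add the function $\min_{j\in J_0}\theta_j$ to the space, and subtract it from the coordinates in $J_0$. On the shifted points, $F_\tau\le\min\{T,\theta_{\max}\}$, where $T=\max_{j\in J_0}\tau_j$ and $\theta_{\max}$ is the largest coordinate in the part. Let $s$ be the least power of two that is at least both $1$ and this bound. By (3), $F_\tau(\theta)=F_\tau(\theta\wedge s)$.

Apply Lemma 4 to all powers of two from $1$ to $2(1+\theta_{\max})$. It gives dimension $K^{O(K)}/\eta$ and gap $10\eta|X|(1+T)$. Since
$$\mathbb ET\le\Omega+\sum_j\mathbb E|\log E_j|\le\Omega+2K,$$
the error is at most $60K^2\eta\sum_Xc\le\varepsilon\sum_Xc$. □

## Conclusion

We studied CCEM with either the classifier or the confusion layers frozen, and obtained three results. (1) Small coresets exist for every input without regularization. (2) Their optimal size is given by (2) per annotator or instance, up to a factor $K^{\Theta(K)}$, and volume regularization does not change it. (3) Norm regularization removes the dependence on the number of annotations.

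The coreset depends on the frozen part and must be rebuilt when that part changes. It saves space only when blocks are large, and we have not evaluated it experimentally. The lower bound needs small $\varepsilon$ and very small frozen probabilities. The optimal size for constant $\Delta$ and the constant in the exponent of $K^{\Theta(K)}$ remain open.

## References

Afshani, P.; and Schwiegelshohn, C. 2024. Optimal coresets for low-dimensional geometric median. In *ICML*, 262–270.

Alishahi, M.; Munteanu, A.; Omlor, S.; and Phillips, J. M. 2026. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.

Birman, M. S.; and Solomyak, M. Z. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3): 295–317.

Dawid, A. P.; and Skene, A. M. 1979. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1): 20–28.

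Frick, S.; Krivošija, A.; and Munteanu, A. 2024. Scalable learning of item response theory models. In *AISTATS*, 1234–1242.

Hazan, T.; and Jaakkola, T. 2012. On the partition function and random maximum a-posteriori perturbations. In *ICML*.

Huang, L.; Huang, R.; Huang, Z.; and Wu, X. 2023. On coresets for clustering in small dimensional Euclidean spaces. arXiv:2302.13737.

Ibrahim, S.; Nguyen, T.; and Fu, X. 2023. Deep learning from crowdsourced labels: Coupled cross-entropy minimization, identifiability, and regularization. In *ICLR*.

Karnin, Z.; and Liberty, E. 2019. Discrepancy, coresets, and sketches in machine learning. In *COLT*.

Munteanu, A.; Schwiegelshohn, C.; Sohler, C.; and Woodruff, D. P. 2018. On coresets for logistic regression. In *NeurIPS*.

Rodrigues, F.; and Pereira, F. C. 2018. Deep learning from crowds. In *AAAI*, 1611–1618.

Roth, K. F. 1954. On irregularities of distribution. *Mathematika*, 1(2): 73–79.

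Tolochinsky, E.; Jubran, I.; and Feldman, D. 2022. Generic coreset for scalable learning of monotonic kernels: Logistic regression, sigmoid and more. In *ICML*, 21520–21547.

Yang, H.; Li, Z.; and Pedrycz, W. 2026. On coresets for end-to-end learning from crowds.
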